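\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\med}{\mathrm{med}\,}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{The best possible Hotelling-Solomons bound\\ for optimal transport medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line, the median is within one standard deviation of the mean, and the exact bound for each sample size is known. We study this inequality for the optimal transport median in $\R^d$, taking the trace of the covariance matrix as the variance. For a spherical reference density that is positive near the origin, we find the exact constant in every dimension. It is $1.2087\ldots$ in the plane and is asymptotic to $\{d/(2\log d)\}^{1/2}$. For samples of size $n$ it is asymptotic to $\{D/(2\log D)\}^{1/2}$ as $\min(n,d)\to\infty$, where $D=d(1-n^{-2/d})$. No other reference density that is positive near the origin improves the exact constant or these asymptotics. A version for references with an atom at the origin contains the univariate finite-sample bounds.
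\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n$ be points of $\R^d$, not all equal, and put
\[
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad
s=\Bigl(\frac1n\sum_{i=1}^n|x_i-\bar x|^2\Bigr)^{1/2}.
\]
For $d=1$, \cite{HS} showed that $|\med x-\bar x|/s\le1$. For $n\ge3$, with the midpoint convention for even $n$, this can be refined to
\begin{equation}\label{line}
\frac{|\med x-\bar x|}{s}\le
\begin{cases}
\{k/(k+1)\}^{1/2} & n=2k+1,\\
\{(k-1)/(k+1)\}^{1/2} & n=2k.
\end{cases}
\end{equation}
The odd case was stated by \cite{Maj} and follows from the bounds on order statistics of \cite{Haw} and \cite{Boyd}. \cite{Mar} proved both cases and exhibited samples attaining them. Hence the constants in \eqref{line} cannot be lowered, and only the scope of the result can be improved. We ask how far it extends to $d\ge2$.

The median in \eqref{line} is obtained by sorting. \cite{CGHH} and \cite{Hallin} replaced sorting in $\R^d$ by optimal transport from a reference distribution $\mu$; see also \cite{GS}. We recall the construction. All distributions below have finite second moments. For a random vector $X$ we write $s^2=\E|X-\E X|^2$, and we identify a sample, in which ties are allowed, with its empirical distribution. Couple $X$ with $U\sim\mu$ so that $\E|U-X|^2$ is minimal. A coupling is optimal if and only if
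\[
X\in\partial\varphi(U)\quad\text{almost surely}
\]
for a lower semicontinuous convex function $\varphi$, called a potential, and a potential for one optimal coupling serves for all of them \citep[Theorem 2.12]{Vil}. We place the center of $\mu$ at the origin and put $p=\mu(\{0\})$. By a \emph{reference} we mean a distribution of one of the following two types.
\begin{itemize}
\item \emph{Continuous}: $\mu$ has a density that is positive near $0$. Then $\med X$ is any point of $\partial\varphi(0)$. This set does not depend on $\varphi$, because $\nabla\varphi$ is determined almost everywhere near $0$.
\item \emph{Atomic}: $0<p<1$. Then $\med X=\E[X\mid U=0]$ for any optimal coupling. This point also belongs to $\partial\varphi(0)$.
\end{itemize}
A reference is \emph{spherical} if it is orthogonally invariant, as the standard normal and the spherical uniform distributions are. An \emph{$n$-point grid} is an atomic reference that is the empirical distribution of $n$ points. For such a grid, the median of a sample of size $n$ averages the observations matched with the origin. We define
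\[
H(\mu)=\sup\frac{|\med X-\E X|}{s},
\]
where the supremum is over all $X$ with $s>0$ and all choices of the median. The supremum over samples of size $n$ is denoted by $H_n(\mu)$.

\cite{AG} and \cite{PP} proved that, for the usual symmetric references, the transport median has asymptotic breakdown point $1/2$ in every dimension. \cite{GSWA} studied the influence function of transport quantiles. Monotonicity is known to give pointwise bounds on a transport map in terms of its integral norms \citep{BJR}. For a spherical reference, that type of argument gives
\begin{equation}\label{easy}
H(\mu)\le(2d-1)^{1/2},
\end{equation}
as noted in Section \ref{sec:1}. We know of no earlier determination of $H(\mu)$ or $H_n(\mu)$, or of their orders of magnitude, for $d\ge2$.

In this article we give lower bounds that hold for every reference, and matching upper bounds for spherical references. Let $\Theta$ be uniform on the unit sphere of $\R^d$, and let $T=\ip{e}{\Theta}$ for a unit vector $e$. For $d\ge2$ and $-1\le t<1$, put
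\begin{equation}\label{F}
F(t)=\sum_{j=0}^\infty a_j(1+t)^j,\qquad a_0=1,\quad
a_{j+1}=\frac{j(j+d-2)+1}{(j+1)(2j+d-1)}\,a_j .
\end{equation}
By Lemma \ref{lem:obstacle} below, the equation $F(\tau)=\tau F'(\tau)$ has a unique root $\tau\in(0,1)$. For $d=1$ put $\tau=0$. Define
\[
\kappa_d=d\,\E[T^2;\,T>\tau],\qquad C_d=(1/\kappa_d-1)^{1/2}.
\]
Then $\kappa_1=1/2$ and $C_1=1$, while $C_d>1$ for $d\ge2$. For $d=2$ we have $F(\cos\alpha)=\cosh(\pi-\alpha)$, so $\tau=\cos\alpha$ with $\tan\alpha=\tanh(\pi-\alpha)$. This gives $\kappa_2=(\alpha+\sin\alpha\cos\alpha)/\pi$ and $C_2=1.2087\ldots$.

\begin{thm}\label{thm:1}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] Every reference $\mu$ satisfies
\begin{equation}\label{main}
H(\mu)\ge\Bigl(\frac1{p+(1-p)\kappa_d}-1\Bigr)^{1/2}.
\end{equation}
This remains true if only distributions with a unique median are admitted. For an $n$-point grid they can be taken to be samples of size $n$.
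\item[(ii)] If $\mu$ is spherical, equality holds in \eqref{main}. In particular, $H(\mu)=C_d$ for every continuous spherical reference.
\item[(iii)] If grids $\mu_n$ converge weakly to a continuous spherical reference on $\R^d$, then $H_n(\mu_n)\to C_d$, where $\mu_n$ has $n$ points.
\item[(iv)] We have $\kappa_d\le(1+2\log d)/d$, and $C_d\sim\{d/(2\log d)\}^{1/2}$ as $d\to\infty$.
\end{enumerate}
\end{thm}

For $d=1$ the right-hand side of \eqref{main} is $\{(1-p)/(1+p)\}^{1/2}$. The ordinary median comes from a symmetric grid with $p=1/n$ for odd $n$ and $p=2/n$ for even $n$. These two values give exactly the two lines of \eqref{line}.

The next theorem describes the effect of the sample size for a continuous reference. Put
\[
D=d\,(1-n^{-2/d}),\quad\text{so that}\quad
\tfrac12\min(d,2\log n)\le D\le\min(d,2\log n).
\]

\begin{thm}\label{thm:2}
Let $n,d\ge2$. As $\min(n,d)\to\infty$, uniformly over continuous references,
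\begin{equation}\label{size}
H_n(\mu)\ge(1-o(1))\Bigl(\frac{D}{2\log D}\Bigr)^{1/2},
\end{equation}
even if only samples with a unique median are admitted. If $\mu$ is also spherical, then $H_n(\mu)=(1+o(1))\{D/(2\log D)\}^{1/2}$, again uniformly, and for all $n,d\ge2$,
\[
H_n(\mu)\le(4D+3)^{1/2}\le(8\log n+3)^{1/2}.
\]
\end{thm}

Thus, for continuous spherical references, the best bound that depends on the sample size alone is
\[
(1+o(1))\Bigl(\frac{\log n}{\log\log n}\Bigr)^{1/2}.
\]
Grids behave differently. If $d\ge n\log n$, Theorem \ref{thm:1} shows that every $n$-point grid with one copy of the origin allows a ratio of order $\sqrt n$.

One may also standardize by $\lambda^{1/2}$, where $\lambda$ is the largest eigenvalue of the covariance matrix of $X$. Let $L(\mu)$ be defined as $H(\mu)$, with $\lambda^{1/2}$ in place of $s$.

\begin{thm}\label{thm:3}
Let $d\ge2$. Every continuous reference satisfies
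\[
L(\mu)\ge\frac{d}{(1+4\log d)^{1/2}}-1,
\]
even if only distributions with a unique median are admitted. Uniformly over continuous spherical references, $L(\mu)=(1+o(1))\,d/(4\log d)^{1/2}$ as $d\to\infty$.
\end{thm}

The theorems are proved in Sections \ref{sec:1}, \ref{sec:2} and \ref{sec:3}. The first proof reduces the question to an obstacle problem on the sphere. The second borrows the Gaussian rate-distortion bound and the random coding argument of \cite{Sha}, together with a comparison of cells of the kind used by \cite{OP}. The third uses a variant of the scatter matrix of \cite{Tyl}.

\section{Proof of Theorem 1}\label{sec:1}
We begin with two observations that are used in all three proofs.

Write $m=\med X$ and $\rho=|m-\E X|/s$. For $b\in\R^d$, the triangle and Cauchy-Schwarz inequalities give
\[
|m-b|^2\le(\rho s+|\E X-b|)^2\le(1+\rho^2)\,\E|X-b|^2.
\]
If $\rho>0$, equality holds at $b=\E X-(m-\E X)/\rho^2$. Taking $b=0$, we obtain
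\begin{equation}\label{norm}
\rho^2\ge\frac1{\E|X|^2}-1\qquad\text{whenever }|m|=1.
\end{equation}
The median is equivariant under translations and positive dilations. In proving an upper bound on $\rho$, we may therefore assume that $m=e$ is a unit vector and that \eqref{norm} is an equality. We then call $X$ \emph{normalized}. Note also that $|m|=1$ and $\E|X|^2<1$ together imply $s>0$, since a constant is its own median.

Next, if $e\in\partial\varphi(0)$, we may subtract a constant so that
\begin{equation}\label{support}
\varphi(0)=0,\qquad \varphi(u)\ge\ip eu\quad\text{for all }u.
\end{equation}
Suppose that $\varphi$ is finite near the sphere of radius $r>0$. Then $\psi(\theta)=\varphi(r\theta)/r$ is Lipschitz on the unit sphere. Let $\nabla_S$ denote the spherical gradient, which is $0$ for $d=1$. At every $\theta$ where $\psi$ is differentiable, each $y\in\partial\varphi(r\theta)$ satisfies
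\begin{equation}\label{slice}
\ip e\theta\le\psi(\theta)\le\ip y\theta,\qquad
\nabla_S\psi(\theta)=y-\ip y\theta\,\theta .
\end{equation}
The second inequality follows from $\varphi(0)\ge\varphi(r\theta)-r\ip y\theta$. The identity holds because $\psi-\ip y\cdot$ has a minimum on the sphere at $\theta$. For a Lipschitz function $f$ on the sphere, put
\[
Q(f)=\E\bigl[f(\Theta)^2+|\nabla_Sf(\Theta)|^2\bigr].
\]

For (i), take the convex functions $\varphi_e(u)=|u|\,g(\ip eu/|u|)$ of Lemma \ref{lem:obstacle} below. For $u\ne0$ and $t=\ip eu/|u|$,
\[
|\nabla\varphi_e(u)|^2=g(t)^2+(1-t^2)g'(t)^2 .
\]
For fixed $u$, the average of this expression over unit vectors $e$ is $Q(g(T))=\kappa_d$. By Fubini's theorem we can fix $e$ such that
\[
\E\bigl[|\nabla\varphi_e(U)|^2;\,U\ne0\bigr]\le(1-p)\kappa_d .
\]
The function $w=\varphi_e-\ip e\cdot$ is nonnegative, convex and Lipschitz, and $w(0)=0$. For $\delta>0$, the function
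\[
\varphi_{e,\delta}(u)=\ip eu+\{\delta^2+w(u)^2\}^{1/2}
\]
is therefore convex and everywhere differentiable, with gradient $e$ at $0$. Hence the law of $X_\delta=\nabla\varphi_{e,\delta}(U)$ has a unique optimal coupling with $\mu$ and has the unique median $e$. It is a sample of size $n$ if $\mu$ is an $n$-point grid. For $u\ne0$, as $\delta\to0$,
\[
\nabla\varphi_{e,\delta}=e+\frac{w\,\nabla w}{(\delta^2+w^2)^{1/2}}\to\nabla\varphi_e
\]
boundedly; here we use $\nabla w=0$ where $w=0$. Thus $\lim\E|X_\delta|^2\le p+(1-p)\kappa_d<1$, and \eqref{norm} gives \eqref{main}.

For (ii), let $X$ be normalized, with a potential $\varphi$ satisfying \eqref{support}. The function
\[
\tilde\varphi(u)=\inf_v\{\varphi(v)+|u-v|\}
\]
is the largest $1$-Lipschitz minorant of $\varphi$. It is convex and satisfies \eqref{support}. Let $y(u)$ be its subgradient of least norm at $u$, so that $|y(u)|\le1$. Any element of $\partial\varphi(u)$ of norm at most $1$ belongs to $\partial\tilde\varphi(u)$. It follows that
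\begin{equation}\label{trunc}
|y(U)|\le|X|\quad\text{almost surely}.
\end{equation}
Apply \eqref{slice} to $\tilde\varphi$, and write $\psi_+=\max(\psi,0)$. For every $r>0$,
\begin{equation}\label{energy}
\E|y(r\Theta)|^2
=\E\bigl[\ip{y(r\Theta)}{\Theta}^2+|\nabla_S\psi|^2\bigr]
\ge Q(\psi_+)\ge\kappa_d,
\end{equation}
where the last step is Lemma \ref{lem:obstacle}. (Discarding the gradient term leaves the lower bound $\E T_+^2=1/(2d)$, which leads to \eqref{easy}.) Given $|U|=r>0$, the vector $U$ is distributed as $r\Theta$. Further, $\E[|X|^2;U=0]\ge p$ by Jensen's inequality. Hence $\E|X|^2\ge p+(1-p)\kappa_d$, which proves (ii).

For (iii), weak convergence gives $\mu_n(\{0\})\to0$, so $\liminf H_n(\mu_n)\ge C_d$ by (i). Conversely, take normalized $X_n$, and define $e_n$, $\tilde\varphi_n$ and $y_n$ as in the proof of (ii). Every subsequence has a further subsequence along which $e_n\to e$ and $\tilde\varphi_n$ converges locally uniformly to a convex $1$-Lipschitz function $\tilde\varphi$ satisfying \eqref{support}. By Skorokhod's theorem, choose $U_n\sim\mu_n$ converging almost surely to $U$. Since $U$ has a density, $\tilde\varphi$ is almost surely differentiable at $U$, and then $y_n(U_n)\to\nabla\tilde\varphi(U)$. Now \eqref{trunc}, bounded convergence and \eqref{energy} give $\liminf\E|X_n|^2\ge\kappa_d$. This proves (iii).

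For (iv), we may assume $d\ge2$. Put $\varepsilon^2=(2\log d)/d$. Lemmas \ref{lem:obstacle} and \ref{lem:tail} below give
\[
\kappa_d\le Q(\max(T,\varepsilon))\le\varepsilon^2+\Pr(T\ge\varepsilon)\le\frac{1+2\log d}{d}.
\]
Lemma \ref{lem:key} below, with $\psi=g(T)$, $\eta=\kappa_d$ and $K=d$, gives $\kappa_d\ge(2-o(1))(\log d)/d$. This completes the proof.

\medskip

\begin{lemma}\label{lem:obstacle}
The number $\tau$ is well defined. There is a function $g$ on $[-1,1]$ with the following properties for every unit vector $e$.
\begin{enumerate}
\item[(a)] The function $\varphi_e(u)=|u|\,g(\ip eu/|u|)$, with $\varphi_e(0)=0$, is convex, Lipschitz and continuously differentiable away from $0$, and $\varphi_e\ge\ip e\cdot$.
\item[(b)] $Q(g(T))=\kappa_d\le Q(f)$ for every Lipschitz function $f$ on the sphere with $f\ge\ip e\cdot$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d=1$ take $g(t)=t_+$. Let $d\ge2$. The series \eqref{F} has radius of convergence $2$ and positive coefficients, so $F$, $F'$ and $F''$ are positive on $[-1,1)$. Comparing coefficients gives
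\begin{equation}\label{ode}
(1-t^2)F''-(d-1)tF'=F .
\end{equation}
Hence $(1-t^2)^{(d-1)/2}F'$ is increasing, and $F'(t)\to\infty$ as $t\to1$. The function $W=F-tF'$ is positive on $[-1,0]$ and strictly decreasing on $(0,1)$. By convexity, $W(t)\le F(1/2)-F'(t)/2\to-\infty$ as $t\to1$. So $W$ has exactly one zero $\tau$. Define
\[
g(t)=\begin{cases}F(t)/F'(\tau)&t\le\tau,\\ t&t\ge\tau.\end{cases}
\]
Then $g$ is convex with Lipschitz derivative, and $g(t)\ge t$. Every tangent line $\alpha+\beta t$ of $g$ has $\alpha\ge0$, because $W\ge0$ on $[-1,\tau]$. Thus $\varphi_e$ is the supremum of the convex functions $\alpha|u|+\beta\ip eu$, and (a) follows.

Put $h=g(T)$. Its spherical Laplacian is $\Delta_Sh=(1-T^2)g''(T)-(d-1)Tg'(T)$. By \eqref{ode}, $h-\Delta_Sh$ equals $0$ for $T<\tau$ and $d\cdot T$ for $T>\tau$. Since $\nabla_Sh$ is Lipschitz, integration by parts gives
\[
\E\bigl[fh+\ip{\nabla_Sf}{\nabla_Sh}\bigr]=d\,\E[fT;\,T>\tau]
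\]
for every Lipschitz $f$. The choice $f=h$ gives $Q(h)=\kappa_d$. If $f\ge\ip e\cdot$, the right-hand side is at least $\kappa_d$, while the left-hand side is at most $\{Q(f)\kappa_d\}^{1/2}$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:tail}
For $d\ge2$ and $0\le t<1$,
\[
\frac{(1-t^2)^{d/2}}{\{2\pi(dt^2+2)\}^{1/2}}\le\Pr(T\ge t)\le\exp(-dt^2/2).
\]
\end{lemma}
\begin{proof}
These are standard estimates for spherical caps. Since $\E T^{2j}\le(2j-1)!!/d^j$, we have $\E\exp(aT)\le\exp\{a^2/(2d)\}$, which gives the upper bound. The density of $T$ is proportional to $(1-t^2)^{(d-3)/2}$. With $M=\E[T;T\ge t]$, direct integration gives
\[
M=(1-t^2)^{(d-1)/2}\,\E T_+,\qquad
\E[T^3;T\ge t]=M\Bigl(t^2+\frac{2(1-t^2)}{d+1}\Bigr).
\]
H\"older's inequality yields $\Pr(T\ge t)\ge M(t^2+2/d)^{-1/2}$. Finally, for a standard normal vector $G$, we have $\E T_+=\E(G_1)_+/\E|G|\ge(2\pi d)^{-1/2}$.
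\end{proof}

\begin{lemma}\label{lem:key}
Let $d\ge2$ and $0<K\le d$. Suppose that a Lipschitz function $\psi\ge\ip e\cdot$ on the sphere satisfies
\[
\E|\nabla_S\psi|^2\le\eta,\qquad (d-1)(\E\psi)^2\le K\eta .
\]
Then $\eta\ge1/(4K+4)$. Moreover $\eta\ge(2-o(1))(\log K)/K$ as $K\to\infty$, uniformly in $d$ and $\psi$.
\end{lemma}
\begin{proof}
The Poincar\'e inequality on the sphere gives $(d-1)\Var\psi\le\eta$. Hence
\[
\frac1{2d}=\E T_+^2\le\E\psi^2\le\frac{(K+1)\eta}{d-1},
\]
which proves the first claim. For the second, fix $\gamma\in(0,1)$ and suppose that $\eta\le2\gamma(\log K)/K$. Put
\[
t=\frac{(2\gamma\log K)^{1/2}+1}{(d-1)^{1/2}} .
\]
If $T\ge t$, then $\psi-\E\psi\ge(d-1)^{-1/2}$. So $\Pr(T\ge t)\le\eta$ by Chebyshev's inequality. Since $d\ge K$, we have $t\to0$ and $dt^2=(2\gamma+o(1))\log K$. Lemma \ref{lem:tail} now gives $\eta\ge K^{-\gamma+o(1)}$, a contradiction for large $K$.
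\end{proof}

\section{Proof of Theorem 2}\label{sec:2}
If a sample has distinct values $z_j$, its potential can be taken in the form
\begin{equation}\label{poly}
\varphi(u)=\max_j\{\ip{z_j}u-c_j\}.
\end{equation}
Indeed, it suffices to let $c_j$ be the value at $z_j$ of the convex conjugate of any potential. Since $\mu$ has a density, the maximizing index at $U$ is almost surely unique, and $X$ is the corresponding $z_j$.

We first prove the upper bounds. Let $\mu$ be spherical and let the sample be normalized, with a potential satisfying \eqref{support} and \eqref{poly}. Fix $r>0$, and let $Y$ be the value $z_j$ of least index attaining the maximum at $r\Theta$. Put $\eta=\E|Y|^2$.

Let $G=R\Theta$ be a standard normal vector, with $R=|G|$ independent of $\Theta$, and put $V=\E|G-\E[G\mid Y]|^2$. Write $\Ent$ for differential entropy. The vector $Y$ takes at most $n$ values, and the isotropic normal law has the largest entropy for a given total variance. Therefore
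\[
\Ent(G)-\log n\le\Ent(G\mid Y)\le\Ent(G)+\frac d2\log\frac Vd .
\]
This is Shannon's bound $V\ge dn^{-2/d}$, and it gives $\E|\E[G\mid Y]|^2=d-V\le D$. Further, $\E[G\mid Y]=\E R\cdot\E[\Theta\mid Y]$, and $(\E R)^2=d-\Var R\ge d-1$ by the Gaussian Poincar\'e inequality. By \eqref{slice} and the Cauchy-Schwarz inequality,
\[
0\le\E\psi\le\E\ip Y\Theta=\E\ip{Y}{\E[\Theta\mid Y]}\le\Bigl(\frac{D\eta}{d-1}\Bigr)^{1/2}.
\]
Also $\E|\nabla_S\psi|^2\le\eta$ by \eqref{slice}. So Lemma \ref{lem:key} applies with $K=D$. Its bounds do not depend on $r$, and averaging over $r=|U|$ gives
\[
\E|X|^2\ge\frac1{4D+4},\qquad \E|X|^2\ge(2-o(1))\frac{\log D}{D}.
\]
As \eqref{norm} is an equality, both upper bounds follow.

We turn to \eqref{size}, for an arbitrary continuous reference. Fix $\gamma\in(0,1)$, let $\min(n,d)$ be large, and put
\[
N=\lfloor n/D\rfloor,\qquad t^2=\frac{\gamma D}{d},\qquad \varepsilon^2=\frac{2\log D}{\gamma D}.
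\]
Since $1-t^2\ge(1-D/d)^\gamma=n^{-2\gamma/d}$ and $D\le2\log n$, Lemma \ref{lem:tail} gives
\begin{equation}\label{cover}
N\Pr(T\ge t)\ge\frac{Nn^{-\gamma}}{\{2\pi(D+2)\}^{1/2}}\ge\log D .
\end{equation}
Take independent uniform unit vectors $e,v_1,\dots,v_N$. Put $z_0=e$ and $z_j=\varepsilon v_j$ for $j\ge1$. These points are almost surely distinct, and then the cones
\[
A_j=\{u:\ip{z_j}u>\ip{z_i}u\text{ for all }i\ne j\},\qquad 0\le j\le N,
\]
partition $\R^d$ up to a null set. If a fixed unit vector $\theta$ belongs to $A_0$, then either $\ip{v_j}\theta<t$ for all $j$, or $\ip e\theta>\varepsilon t$. Each event has probability at most $1/D$, by \eqref{cover} and Lemma \ref{lem:tail} respectively. By Fubini's theorem we can fix distinct points with $\mu(A_0)\le2/D$.

It remains to turn the masses $\mu(A_j)$ into multiples of $1/n$ in such a way that the median is $e$. Put
\[
n_j=\max\bigl(\lceil n\mu(A_j)\rceil-1,\,0\bigr)\quad(1\le j\le N),\qquad
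n_0=n-\sum_{j=1}^Nn_j .
\]
For $j\ge1$ we have $n_j\ge n\mu(A_j)-1$, and $n_j<n\mu(A_j)$ whenever $n_j>0$. Hence
\[
0<\frac{n_0}n\le\mu(A_0)+\frac Nn\le\frac3D .
\]
Consider the sample containing $n_j$ copies of $z_j$, and let $I=\{j:n_j>0\}$. Write its potential as in \eqref{poly}, with the maximum over $I$ and with $c_0=0$.

Suppose that $J=\{j\in I\setminus\{0\}:c_j\le0\}$ is not empty. For $j\in J$, $u\in A_j$ and $i\in I\setminus J$, we have $c_j\le0\le c_i$, and so
\[
\ip{z_j}u-c_j>\ip{z_i}u-c_i .
\]
Thus the maximum in \eqref{poly} is attained only in $J$ throughout $\bigcup_{j\in J}A_j$. This gives $\sum_{j\in J}n_j/n\ge\sum_{j\in J}\mu(A_j)$, a contradiction. Therefore $c_j>0$ for all $j\in I\setminus\{0\}$. The potential equals $\ip eu$ near $0$, and $e$ is the unique median. Finally,
\[
\E|X|^2\le\varepsilon^2+\frac3D=(1+o(1))\frac{2\log D}{\gamma D}.
\]
Since $\gamma<1$ is arbitrary, \eqref{norm} gives \eqref{size}.

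\section{Proof of Theorem 3}\label{sec:3}
For the lower bound, consider the function
\[
\Phi(B)=\E\log\Bigl(\tr(B^{-1})\,\frac{\ip U{BU}}{|U|^2}\Bigr)
\]
on positive definite matrices. It is invariant under scaling of $B$, and the logarithm is nonnegative. If matrices $B$ of trace $1$ converge to a singular matrix, the logarithm tends to infinity almost surely, because $U$ has a density. Then $\Phi(B)\to\infty$ by Fatou's lemma. So $\Phi$ has a minimizer $B$ with $\tr B=1$, and differentiation at this point gives
\[
\E\frac{UU^\top}{\ip U{BU}}=\frac{B^{-2}}{\tr(B^{-1})}.
\]
Put $\|u\|_B=\ip u{Bu}^{1/2}$. Its gradient at $U$ is $Z=BU/\|U\|_B$. Since $\tr(B^{-1})\ge d^2$,
\begin{equation}\label{iso}
\E ZZ^\top=\frac{I_d}{\tr(B^{-1})}\preceq\frac{I_d}{d^2}.
\end{equation}

Let $b_1,\dots,b_d$ be orthonormal eigenvectors of $B$, with eigenvalues $\beta_1,\dots,\beta_d$. With independent fair signs, form the unit vector $e=\sum_j\pm\beta_j^{1/2}b_j$. Put $a=(4\log d)^{1/2}$. For each $u\ne0$, Hoeffding's inequality gives $\Pr(\ip eu\ge a\|u\|_B)\le d^{-2}$. We can therefore fix the signs so that
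\[
\mu\{u:\ip eu\ge a\|u\|_B\}\le d^{-2}.
\]
For $\delta>0$, let $X$ be the gradient at $U$ of the convex function
\[
\max\{\ip eu+\delta,\ a\|u\|_B\}.
\]
Its unique median is $e$. By \eqref{iso}, $\E XX^\top\preceq\Lambda_\delta I_d$, where
\[
\Lambda_\delta=\mu\{u:\ip eu+\delta\ge a\|u\|_B\}+\frac{a^2}{d^2},\qquad
\lim_{\delta\to0}\Lambda_\delta\le\frac{1+4\log d}{d^2}<1 .
\]
For small $\delta$, it follows that $X$ is not constant, $|\E X|\le\Lambda_\delta^{1/2}$ and $\lambda\le\Lambda_\delta$. Thus $|e-\E X|/\lambda^{1/2}\ge\Lambda_\delta^{-1/2}-1$, and the lower bound follows.

For the upper bound, let $\mu$ be spherical. This time we translate and scale so that $\E X=0$ and $\med X=e$ is a unit vector, and we take a potential satisfying \eqref{support}. We must show that $\lambda\ge(4-o(1))(\log d)/d^2$. We may assume that $\lambda\le4(\log d)/d^2$.

The domain of $\varphi$ is convex and has full $\mu$-measure, so it contains the open ball about $0$ of radius $\operatorname{ess\,sup}|U|$. Hence, for almost every value $r$ of $|U|$, the function $\varphi$ is finite near the sphere of radius $r$, and $Y=\nabla\varphi(r\Theta)$ is defined almost surely. Since $\E|X|^2\le d\lambda$ and $\E\ip Xe^2\le\lambda$, we can choose such an $r$ with
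\begin{equation}\label{radius}
\E|Y|^2+\frac{d}{\log d}\,\E\ip Ye^2\le\Bigl(1+\frac1{\log d}\Bigr)d\lambda .
\end{equation}
In particular, $\E|Y|^2\le d^{-1+o(1)}$ and $\E\ip Ye^2\le d^{-2+o(1)}$.

Fix $\gamma\in(0,1)$ and put $b=(4\gamma\log d)^{1/2}/d^{1/2}$. Write $\Theta=Te+(1-T^2)^{1/2}\Omega$, where $\Omega$ is a uniform unit vector orthogonal to $e$ and independent of $T$. Define
\[
f(t)=\E\,\psi\bigl(te+(1-t^2)^{1/2}\Omega\bigr).
\]
For large $d$, this function is Lipschitz on $[-b,b]$, and the chain rule gives
\[
|f'(t)|\le\E\bigl[\,|\ip Ye|+2b|Y|\ \big|\ T=t\bigr]
\]
almost everywhere on that interval. Hence $\E[f'(T)^2;|T|\le b]\le d^{-2+o(1)}$. The density of $T$ is $q(t)=q(0)(1-t^2)^{(d-3)/2}$ with $q(0)\sim\{d/(2\pi)\}^{1/2}$, so $q\ge d^{1/2-2\gamma+o(1)}$ on $[-b,b]$. By the Cauchy-Schwarz inequality,
\[
\int_{-b}^b|f'|\le\Bigl(\int_{-b}^b(f')^2q\Bigr)^{1/2}\Bigl(\int_{-b}^b\frac1q\Bigr)^{1/2}
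\le d^{-3/2+\gamma+o(1)}=o(b).
\]
By \eqref{slice} we have $f(b)\ge b$, and therefore $f\ge(1-o(1))b$ on the whole of $[-b,b]$. Moreover $\psi\le|Y|$ by \eqref{slice}, and $\Pr(|T|>b)\le1/(db^2)\to0$. Thus
\[
\E|Y|\ge\E[f(T);\,|T|\le b]\ge(1-o(1))b .
\]
Together with \eqref{radius}, this gives $\lambda\ge(4\gamma-o(1))(\log d)/d^2$. Letting $\gamma\to1$ completes the proof.

\end{document}
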